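# Near-optimal Utility for Every Convex Loss in Private Federated Learning via Mini-Batch Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a client usually protects its records by clipping gradients and adding noise whose shape is fixed in advance. Zhang, Chen and Yang asked when the randomness of mini-batch generation can pay for this distortion. We answer the question for differential privacy. The only assumption on the data is a norm bound, and it enters logarithmically.

Our main result is a polynomial-time $(\varepsilon,\delta)$-private mechanism that uploads, up to an arbitrarily small tolerance, the exact gradient of a weighted batch. The batch omits only $\tilde O(d/\varepsilon)$ records in dimension $d$. Hence, for all convex losses at once, the upload is as good as a non-private mini-batch gradient with those records left out. Over $T$ rounds, on gradients within distance $\Delta$ of an unknown $r$-dimensional subspace, the mechanism omits $\tilde O(r\sqrt T/\varepsilon)$ records per round and adds noise of scale $\tilde O(\Delta\sqrt T/\varepsilon)$. Both quantities are optimal up to logarithmic factors. A variant omits nothing when leverage scores are small.

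As consequences, $\tilde O(d/\varepsilon)$ arbitrary points suffice to privately find a point arbitrarily close to their convex hull, and covariance-aware private mean estimation needs only second moments.

**Keywords:** federated learning, differential privacy, utility, convex order, trade-off

## 1 Introduction

Federated learning lets several parties train one model while their records stay on their own machines. In horizontal FL (HFL), each client repeatedly uploads a gradient computed on its records, and a server aggregates the uploads. Gradients can reveal the records behind them, so they must be protected.

The standard protection clips each gradient to a ball and adds isotropic Gaussian noise [1]. The result is generally not the gradient of any batch. It has error in directions where the true gradients hardly vary, and a loss that is sensitive to those directions can suffer greatly.

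Mini-batch sampling also perturbs the gradient, but practitioners accept that error. Zhang, Chen and Yang [2] proposed to set one error against the other. They split a squared-distance utility loss into a variance-reduction term and a distortion term, and tune the sampling probability so that the terms cancel. Their analysis gives no worst-case privacy guarantee, but it raises a basic question: *can a private gradient be as good as a non-private mini-batch gradient, whatever the data and whatever the loss?*

Noise that is harmless for every loss must follow the shape of the data. That shape is itself private, and one record can change it abruptly. We construct a shape that follows the data closely and is stable on every dataset. No result of [2] is used in the proofs.

### 1.1 Our Contribution

- **Privacy by omitting records (Theorem 5.1).** The private upload equals $\sum_i v_ig_i$ up to a negligible term. Here $g_i$ are the true gradients, $v_i\in[0,1]$, and $\sum_i(1-v_i)=\tilde O(d\sqrt T/\varepsilon)$. The mechanism never aborts, and it adapts to an unknown approximate rank.
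- **Sampling variance pays for privacy (Corollary 5.6 and Theorem 5.7).** On every dataset, the upload is at least as good as a slightly thinned mini-batch for every convex loss. When leverage scores are small, a variant needs no thinning and has no utility loss beyond the tolerance.
- **A matching trade-off (Theorem 5.8).** Neither the number of omitted records nor the remaining noise can be reduced by more than logarithmic factors.
- **Aggregation and estimation (Theorem 5.9).** We obtain a private approximate convex combination of $\tilde O(d/\varepsilon)$ arbitrary points. We also obtain a single private mean estimator with a guarantee in every norm.

## 2 Related Work

**Protection Mechanisms in Federated Learning.** Zhang et al. [3] bound a weighted sum of privacy leakage and utility loss from below, and [2] seeks matching mechanisms. Among additive-noise mechanisms, Gaussian noise is asymptotically optimal in high dimension for small $\delta$ [4]. Exact unbiasedness for all data conflicts with accuracy and privacy [5], so some bias must be allowed.

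**Outputs Explained by a Subset of the Data.** For one real number, private mechanisms can return a value lying between the values on large subsets of the input [6, 7]. Applying them to each coordinate omits different records in different coordinates, so the resulting vector need not be near the sum of any batch. Theorem 5.1 uses one set of weights for the whole vector.

**Covariance-Aware Noise.** Adding noise shaped by an unreleased empirical covariance is due to Brown et al. [8]. Efficient versions with stable outlier removal were given in [9, 10], and are used for private Gaussian sampling in [11]. These are the closest predecessors of our mechanism. They test whether the data have few outliers and may reject otherwise, so their guarantees require concentrated data. The method of [12] treats hypercontractive distributions in exponential time. With a known bound on the covariance, second moments give the optimal sample size $\tilde\Theta(d/(\varepsilon\alpha^2))$ for error $\alpha$ [13, 14]. Without knowledge of the covariance, dimension-free estimation is impossible [15].

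**Private Points in a Convex Hull.** For inputs on a grid, a point exactly in the hull can be found from about $d^{2.5}$ points, with a very mild dependence on the grid size [16]. Polynomial time is possible with polynomially many points [17]. We allow a tolerance, which enters logarithmically. To our knowledge, no earlier method achieves near-linear dependence on $d$ for arbitrary inputs, even with such a tolerance.

**Origin of the Techniques.** Our ellipsoid is a regularized scatter estimator of Maronna–Tyler type [18, 19], and is related to Lewis weights [20]. The geodesic convexity of such objectives is known [21]. Lee and Sidford [22] used logarithmically tuned exponents to obtain stable weights in linear programming. Our lower bound is a standard fingerprinting argument [23, 24]. The new ingredients are a worst-case stability bound for the ellipsoid and the reweighted sum, and the absorption of the privacy noise into weights in $[0,1]$.

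## 3 Preliminaries

There are $K$ clients and $T$ rounds. Each client runs the mechanism separately, so we describe one client. It holds a dataset $D$ of at most $n$ records, where $n\ge2$ is public. In a given round, record $i$ has gradient $g_i\in\mathbb R^d$ with $|g_i|\le R$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The notation $\tilde O$ hides logarithmic factors. Running times count real arithmetic operations, eigendecompositions and Gaussian draws.

**Definition 3.1 (Mini-Batch Gradient).** For a sampling probability $p$, let $B_p=\frac1p\sum_i\xi_ig_i$, where the $\xi_i$ are independent Bernoulli$(p)$ variables.

**Definition 3.2 (Utility Loss).** For a convex function $\varphi$, the utility loss of an upload $\tilde g$ is $\mathbb E\varphi(\tilde g)-\mathbb E\varphi(B_p)$.

**Remark:** The criterion of [2] corresponds to $\varphi(g)=|\theta-\gamma g-\theta^*|^2$, the squared distance to the optimum after one step. Our mechanism does not know $\varphi$. Expectations in utility statements are conditional on earlier rounds.

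**Definition 3.3 (Privacy).** A protocol is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\text{view}(D)\in E]\le e^\varepsilon\Pr[\text{view}(D')\in E]+\delta$$
for every server strategy, every event $E$, and all $D,D'$ that differ by adding or removing one record. We assume $0<\varepsilon\le1$ and $0<\delta<1$.

**Definition 3.4 (Approximate Rank).** Fix a resolution $\Delta\in(0,R]$. The gradients are *$(r,j)$-flat* if all but $j$ of them lie within distance $\Delta$ of some $r$-dimensional linear subspace.

**Remark:** Every list of gradients is $(d,0)$-flat. The mechanism is given $\Delta$, but not $r$, $j$ or the subspace.

## 4 Privacy-Preserving FL Framework

### 4.1 Threat Model

The server may know all records but one and may collude with the other clients. In each round it may choose any map from records to the ball of radius $R$, depending on everything it has seen. Gradients at the current model are one such map.

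### 4.2 Protection Mechanism

The mechanism has two modes. Each specifies an exponent $Q\ge1$, a weight function $w$ and a number $\kappa$. The common parameters are
$$L=\ln\frac{24nT}{\delta},\qquad \eta=\frac1{\ln(3R^2/\Delta^2)},\qquad \tau=\frac{40Q\sqrt{TL}}{\eta\varepsilon},$$
$$\lambda=3\Delta,\qquad \sigma=4\tau\Delta,\qquad \psi(s)=\min\{s^Q,s^\eta\}.$$

In **deletion mode**,
$$Q=\lceil\log_2n\rceil+\tfrac12,\qquad \frac1\kappa=20\tau\sqrt L,\qquad w(s)=\begin{cases}1-\frac12s^{Q-1/2},&s\le1,\\[2pt] \frac12s^{-1/2},&s\ge1.\end{cases}$$

In **variance mode**, given $p\in(0,1)$ and writing $J=\ln(3dnR/\Delta)$,
$$Q=1,\qquad \frac1\kappa=20\tau\sqrt L+24J\Big(\tau+\frac{\tau^2p}{1-p}\Big),\qquad w(s)=\sqrt{\psi(s)/s}.$$

In both modes $w$ is continuous with values in $[0,1]$. Direct substitution gives
$$\kappa\le\frac{\eta\varepsilon}{800\,QL\sqrt T},\qquad \sqrt s\,w(s)\le\max\{1,\psi(s)\},\qquad s^{3/2}|w'(s)|\le Q\psi(s)\quad(s\ne1).\tag{1}$$
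Zero gradients receive weight $1$ and are left out of the sums below.

**Step 1: Ellipsoid Fitting.** For a positive definite matrix $A$, put
$$b_i=A^{-1/2}g_i,\quad s_i=|b_i|^2,\quad u_i=\frac{b_i}{|b_i|},\quad G=G(A)=\lambda^2A^{-1}+\kappa\sum_i\psi(s_i)u_iu_i^\top.$$
Call $A$ *balanced* if $\|G-I\|_F\le\kappa$. The client computes a balanced $A$ and keeps it secret. Every balanced $A$ satisfies
$$(1-\kappa)I\preceq G\preceq(1+\kappa)I,\qquad\|A^{-1}\|\le\frac{1+\kappa}{\lambda^2},\qquad\psi(g^\top A^{-1}g)\le e\ \text{ for }|g|\le R.\tag{2}$$
The last bound follows from the second and the choice of $\eta$.

**Step 2: Reweighting.** The client forms $\mu=\sum_iw(s_i)g_i$.

**Step 3: Randomization.** The client draws $Z\sim\mathcal N(0,I_d)$. In deletion mode it resets $Z$ to $0$ unless
$$\max_i|\langle u_i,G^{-1}Z\rangle|\le2\sqrt L\quad\text{and}\quad|Z|\le\sqrt d+\sqrt{2L}.\tag{3}$$
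It uploads $\tilde g=\mu+\tau A^{1/2}Z$.

## 5 Theoretical Analysis

### 5.1 Upper Bound for Utility Loss

The main theorem says that the noise of Step 3 amounts to a choice of batch. It is proved in Appendix E.

**Theorem 5.1 (Privacy by Omitting Records).** *Deletion mode is $(\varepsilon,\delta)$-differentially private over $T$ rounds. Its running time is polynomial in $n,d,T,1/\varepsilon,\log(1/\delta)$ and $\log(R/\Delta)$. In every round and on every dataset,*
$$\tilde g=\sum_iv_ig_i+\zeta,\qquad v_i\in[0,1],$$
*where the following hold.*

1. *If the gradients are $(r,j)$-flat, then with probability one*
$$\sum_i(1-v_i)\le k:=1+j+\frac{2r}\kappa=1+j+O\Big(\frac{r\sqrt T}{\varepsilon}\,\log n\,\log\frac{3R}\Delta\,\log\frac{nT}\delta\Big).$$
2. *We have $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^\top\preceq\sigma^2I$ and $|\zeta|\le\sigma(\sqrt d+\sqrt{2L})$, where $\sigma=\tilde O(\Delta\sqrt T/\varepsilon)$.*

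**Remark:** Take $r=d$ and $j=0$. Then $k$ depends on $\Delta$ only through a logarithm, so $\zeta$ can be made negligible. In any norm, the remaining error is at most the largest change caused by deleting $\lceil k\rceil$ records.

**Remark:** The weights can be chosen with at most $d+1$ fractional entries. To do so, take a vertex of the polytope of weights in $[0,1]$ that have the same $\sum_iv_ig_i$ and $\sum_iv_i$.

The proof uses four lemmas, valid in both modes. They rest on the potential
$$F(A)=\ln\det A+\lambda^2\operatorname{tr}A^{-1}+\kappa\sum_i\Psi(g_i^\top A^{-1}g_i),\qquad\Psi(s)=\int_0^s\frac{\psi(x)}x\,dx.$$

**Lemma 5.2 (Curvature).** *Let $A\succ0$, let $H$ be symmetric, and put $G=G(A)$ and $f(t)=F(A^{1/2}e^{tH}A^{1/2})$. Then $f'$ is locally Lipschitz and $f'(0)=\operatorname{tr}H(I-G)$. For almost every $t\ge0$,*
$$\eta\,e^{-2Qt\|H\|}\operatorname{tr}(H^2G)\le f''(t)\le Q\,e^{2Qt\|H\|}\operatorname{tr}(H^2G).$$

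**Lemma 5.3 (Computation).** *Algorithm 2 returns a balanced matrix after at most $8Q(d/\eta+n)/\kappa^2$ iterations.*

Both lemmas are proved in Appendix B. The next lemma is the central step, and is proved in Appendix C.

**Lemma 5.4 (Stability).** *Let $A$ be balanced for a list of gradients. Let $A'$ be balanced for the same list, or for that list with one gradient added. Let $\mu,\mu'$ be the corresponding reweighted sums, and write $A'=A^{1/2}e^HA^{1/2}$ with $H$ symmetric. Then*
$$\|H\|_F\le6\kappa/\eta,\qquad|A^{-1/2}(\mu'-\mu)|\le10Q/\eta.$$

**Remark:** Neither bound involves $d$ or the number of outliers. Hard clipping corresponds to $\eta=0$, where the potential can be nearly flat and one record can move the ellipsoid far. A logarithmically small $\eta$ restores curvature while keeping $\psi\le e$.

The last lemma is proved in Appendix D.

**Lemma 5.5 (Few Records Reach the Boundary).** *Let $A$ be balanced and let $V$ be an $r$-dimensional subspace. The sum of $\psi(s_i)$ over all $i$ with $s_i\ge\frac12$ and $\operatorname{dist}(g_i,V)\le\Delta$ is at most $1.4\,r/\kappa$.*

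### 5.2 Sampling Probability for Achieving Near-optimal Utility

Theorem 5.1 gives a comparison with mini-batch sampling on every dataset. Its proof is at the end of Appendix E.

**Corollary 5.6 (Every Convex Loss).** *Use deletion mode, and let $p\in(0,1]$. One can drop at most $pk$ records in expectation from the mini-batch of Definition 3.1 so that the resulting gradient $B_p^\circ$ satisfies*
$$\mathbb E\varphi(\tilde g-\zeta)\le\mathbb E\varphi(B_p^\circ)\quad\text{for every convex }\varphi.$$
*In particular, $\mathrm{TV}(B_p^\circ,B_p)\le pk$.*

**Remark:** If $p\le\beta/k$, nothing is dropped with probability at least $1-\beta$.

Variance mode avoids random dropping, and also covers $p$ close to $1$. The next theorem is proved in Appendix F.

**Theorem 5.7 (Sampling Variance Pays for Privacy).** *Variance mode is $(\varepsilon,\delta)$-differentially private over $T$ rounds. In any round, put $w_i=w(s_i)$ and $B_p^w=\frac1p\sum_i\xi_iw_ig_i$.*

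1. *We have $\mathbb E\tilde g=\mathbb EB^w_p$ and $\operatorname{Cov}(\tilde g)\preceq\operatorname{Cov}(B_p^w)+\sigma^2I$.*
2. *Every convex $1$-Lipschitz $\varphi$ satisfies $\mathbb E\varphi(\tilde g)\le\mathbb E\varphi(B_p^w)+2\sigma\sqrt d$.*
3. *If the gradients are $(r,j)$-flat, then $w_i=1$ for all but $j+2r/\kappa$ records.*
4. *If every leverage score $g_i^\top(\sum_lg_lg_l^\top)^+g_i$ is at most $\kappa/2$, then $B_p^w=B_p$.*

**Remark:** Here
$$\frac1\kappa=\tilde O\Big(\frac{\sqrt T}\varepsilon+\frac{Tp}{(1-p)\varepsilon^2}\Big).$$
Item 4 is thus an explicit condition on the sampling probability. Under it, the utility loss is at most the tolerance in items 1 and 2, which is the kind of guarantee sought in [2]. If the condition fails, privacy and items 1–3 still hold.

### 5.3 Optimal Trade-off Between Omitted Records and Distortion

The following lower bound is proved in Appendix G.

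**Theorem 5.8 (Lower Bound for Trade-off).** *Let $1\le r\le d$, $0<\rho\le R$ and $m=\lfloor\sqrt T/(16\varepsilon)\rfloor\ge1$. Assume $n\ge rm$ and $\delta\le1/(16m)$. Consider an $(\varepsilon,\delta)$-differentially private $T$-round protocol. Suppose that whenever all gradients lie in $\{\pm\rho e_1,\dots,\pm\rho e_r\}$, each upload has the form $\sum_iv_ig_i+\zeta$ with*
$$v_i\in[0,1],\qquad\mathbb E\sum_i(1-v_i)\le k_0,\qquad\mathbb E\zeta\zeta^\top\preceq\sigma_0^2I.$$
*Then*
$$\frac{k_0}r+\frac{\sigma_0}\rho\ge\frac{\sqrt T}{384\,\varepsilon}.$$

**Remark:** With $\rho=R$, a protocol must omit $\Omega(r\sqrt T/\varepsilon)$ records unless it adds noise at the full scale $R\sqrt T/\varepsilon$. With $\rho=\Delta$ and $r=d$, the inputs are $(0,0)$-flat. A protocol must then add noise of scale $\Omega(\Delta\sqrt T/\varepsilon)$ unless it omits $\Omega(d\sqrt T/\varepsilon)$ records. In this sense both parameters of Theorem 5.1 are optimal up to logarithms.

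### 5.4 Model Aggregation and Mean Estimation

The final theorem concerns averages in place of sums. It is proved in Appendix H.

**Theorem 5.9.** *For every tolerance $\rho\in(0,R]$ there is a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm and a number*
$$k=O\Big(\frac d\varepsilon\,L\,\log n\,\log\frac{dLR}{\varepsilon\rho}\Big),\qquad L=\ln\frac{24n}\delta,$$
*with the following properties whenever $n\ge2k$.*

1. *Given any $x_1,\dots,x_n$ in the ball of radius $R$, the output is always within Euclidean distance $\rho$ of a convex combination $\bar x=\sum_i\pi_ix_i$ with all $\pi_i\le1/(n-k)$.*
2. *Suppose the $x_i$ are i.i.d. with mean $x_*$. For every norm $N$, with dual norm $N^*$, and every $a\ge2$,*
$$\mathbb E\,N(\bar x-x_*)\le10\,\mathbb E\,N\Big(\frac1n\sum_ix_i-x_*\Big)+4M_a\Big(\frac kn\Big)^{1-1/a},$$
*where $M_a=\sup_{N^*(y)\le1}(\mathbb E|\langle y,x_1-x_*\rangle|^a)^{1/a}$.*

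**Remark:** If the $x_i$ are client models, item 1 gives an aggregation rule for a trusted server with client-level privacy. For every nonnegative convex loss, the loss of $\bar x$ is at most $n/(n-k)$ times the average loss of the client models.

**Remark:** Take $a=2$ and the Mahalanobis norm of the unknown covariance $\Sigma\succ0$. The expected error of the output is at most
$$10\sqrt{d/n}+4\sqrt{k/n}+\rho\|\Sigma^{-1/2}\|.$$
For small $\rho$, error $\alpha$ thus needs $\tilde O(d/(\varepsilon\alpha^2))$ samples. This is the rate known when a covariance bound is supplied [13, 14].

## 6 HFL Algorithms with Near-optimal Utility

Each client applies Section 4.2 in every round, and the server takes an ordinary gradient step. In deletion mode, the run is gradient descent in which each client omits total weight at most $k$ per round, up to the terms $\zeta$.

**Algorithm 1: PrivateBatchFL**

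1. The server initializes $\theta_1$ and a step size $\gamma$.
2. For $t=1,\dots,T$:
   - Each client computes its gradients $g_i$ at $\theta_t$ and sets $A\leftarrow\text{FitEllipsoid}((g_i)_i)$.
   - Each client computes $\tilde g$ by Steps 2 and 3 and uploads it.
   - The server sets $\theta_{t+1}\leftarrow\theta_t-\gamma\sum_{\text{clients}}\tilde g$.

**Algorithm 2: FitEllipsoid**

1. Set $A\leftarrow9R^2I$.
2. While $H:=G(A)-I$ satisfies $\|H\|_F>\kappa$, set
$$A\leftarrow A^{1/2}\exp\Big(\frac{H}{4Q(1+\|H\|)}\Big)A^{1/2}.$$
3. Return $A$.

## 7 Conclusion and Future Works

Differential privacy for a gradient can be obtained almost entirely through the choice of batch. The cost is $\tilde\Theta(r\sqrt T/\varepsilon)$ omitted records per round, and the guarantee covers all convex losses together.

The guarantees are informative when this cost is small compared with the size of a client's dataset. They compare uploads round by round, and do not compare the final models of two training runs. We have not optimized constants or logarithmic factors. It remains open whether the factor $\log(R/\Delta)$ can be substantially reduced. It is also open whether a private *final model* can minimize an arbitrary convex empirical loss on all but $\tilde O(d/\varepsilon)$ records.

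## Appendix A Notation Table

| Notation | Meaning |
|---|---|
| $R,\Delta$ | Gradient norm bound and resolution |
| $A,\ s_i$ | Secret ellipsoid, and squared length of $g_i$ in it |
| $\eta,Q$ | Exponents of $\psi$ outside and inside the ellipsoid |
| $\kappa$ | Scale of one record's contribution to $G$ |
| $\tau$ | Noise multiplier |
| $k,\sigma$ | Bounds on omitted weight and remaining noise |

## Appendix B Analysis for Lemmas 5.2 and 5.3

*Proof of Lemma 5.2.* Put $h=\|H\|$ and $s_i(t)=b_i^\top e^{-tH}b_i$. Then
$$f(t)=\ln\det A+t\operatorname{tr}H+\lambda^2\operatorname{tr}(A^{-1}e^{-tH})+\kappa\sum_i\Psi(s_i(t)).$$
For $s=s_i(t)$, the derivative of $\Psi(s)$ is $\psi(s)\dot s/s$. It is locally Lipschitz, and equals $-\psi(s_i)u_i^\top Hu_i$ at $t=0$. This gives the formula for $f'(0)$.

The function $s$ is analytic. If it is constant, then $Hb_i=0$ and the term contributes nothing. Otherwise $s=1$ only at isolated times, and elsewhere
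$$\frac{d^2}{dt^2}\Psi(s)=\frac{\psi(s)}s\Big(\ddot s+(c-1)\frac{\dot s^2}s\Big),\qquad c=\frac{s\psi'(s)}{\psi(s)}\in\{\eta,Q\}.$$
Here $\ddot s=b_i^\top H^2e^{-tH}b_i$, and Cauchy–Schwarz gives $\dot s^2\le s\ddot s$. So the bracket lies in $[\eta\ddot s,Q\ddot s]$.

Both $s(t)$ and $\ddot s(t)$ are within a factor $e^{th}$ of their values at $0$. The derivative of $\ln(\psi(s)/s)$ with respect to $\ln s$ has absolute value at most $Q$. Hence
$$\frac{\psi(s_i(t))}{s_i(t)}\ \text{ is within a factor }e^{Qth}\text{ of }\ \frac{\psi(s_i)}{s_i}.\tag{4}$$
The second derivative of the $i$-th term therefore lies between $\eta e^{-2Qth}$ and $Qe^{2Qth}$ times $\psi(s_i)u_i^\top H^2u_i$.

The second derivative of the $\lambda^2$ term is within a factor $e^{th}$ of $\lambda^2\operatorname{tr}(A^{-1}H^2)$. Summing all terms proves the lemma. ∎

*Proof of Lemma 5.3.* In an iteration, $H=G-I$, so $f'(0)=-\|H\|_F^2$. Put $h=\|H\|$ and $t_0=1/(4Q(1+h))$. On $[0,t_0]$, Lemma 5.2 gives $f''\le2Q(1+h)\|H\|_F^2$. Since $\|H\|_F>\kappa$,
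$$f(0)-f(t_0)\ge\tfrac34t_0\|H\|_F^2\ge\frac{3\|H\|_F^2}{16Q(1+\|H\|_F)}\ge\frac{\kappa^2}{8Q}.$$

Initially every $s_i\le1$, so $F\le d\ln(9R^2)+d+n$. Also $\Psi\ge0$, and $\ln x+\lambda^2/x\ge\ln\lambda^2+1$ for $x>0$. Thus $F\ge d\ln(9\Delta^2)+d$ always. The total decrease is at most $d/\eta+n$. ∎

## Appendix C Analysis for Lemma 5.4

*Proof.* Assume a gradient $g$ is added. The other case is the same with the terms involving $g$ removed. Let $f$ be the potential of the original list along $A_t=A^{1/2}e^{tH}A^{1/2}$, and put $h=\|H\|$.

**Bounding the change of the ellipsoid.** Since $A$ is balanced, $|f'(0)|\le\kappa\|H\|_F$.

The matrix $O=A'^{-1/2}A^{1/2}e^{H/2}$ is orthogonal, and
$$A_{1+t}=A'^{1/2}e^{tOHO^\top}A'^{1/2}.$$
Since $A'$ is balanced, the potential of the enlarged list has derivative at most $\kappa\|H\|_F$ in absolute value at $t=1$. By (2), the term of $g$ contributes at most $e\kappa h$ in absolute value to this derivative. Therefore
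$$f'(1)-f'(0)\le5\kappa\|H\|_F.$$

On the other hand, Lemma 5.2 and the inequality $\int_0^1e^{-xt}dt\ge1/(1+x)$ give
$$f'(1)-f'(0)\ge\frac{(1-\kappa)\eta\|H\|_F^2}{1+2Q\|H\|_F}.$$
Combining the two bounds,
$$\big((1-\kappa)\eta-10\kappa Q\big)\|H\|_F\le5\kappa.$$
By (1), $\kappa\le\eta/(800Q)$. It follows that $\|H\|_F\le6\kappa/\eta$ and $Qh\le0.01$.

**Bounding the change of the sum.** Consider an original gradient, with $s=s_i(t)$ and $0\le t\le1$. By (1), (4) and $\dot s^2\le s\ddot s$,
$$\Big|\frac d{dt}w(s)\Big|\le Q\frac{\psi(s)}s\sqrt{\ddot s}\le Qe^{2Qh}\frac{\psi(s_i)}{s_i}|Hb_i|$$
almost everywhere. For any unit vector $x$, integration and Cauchy–Schwarz give
$$\begin{aligned}\sum_i\big|w(s_i(1))-w(s_i)\big|\,|\langle x,b_i\rangle|
&\le Qe^{2Qh}\sum_i\psi(s_i)\,|Hu_i|\,|\langle x,u_i\rangle|\\
&\le\frac{Qe^{2Qh}}\kappa\sqrt{\operatorname{tr}(H^2G)}\,\sqrt{x^\top Gx}\\
&\le\frac{Qe^{0.02}(1+\kappa)}\kappa\|H\|_F\le\frac{7Q}\eta.\end{aligned}$$

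For the added gradient, put $s'=g^\top A'^{-1}g$. By (1) and (2),
$$w(s')\,|A^{-1/2}g|\le e^{h/2}\sqrt{s'}\,w(s')\le e^{1+h/2}\le3.$$
Since $Q/\eta\ge1$, the total is at most $10Q/\eta$. ∎

## Appendix D Analysis for Lemma 5.5

*Proof.* Let $\Pi$ be the orthogonal projection onto $A^{-1/2}V$. If $\operatorname{dist}(g_i,V)\le\Delta$, then (2) gives
$$|(I-\Pi)b_i|^2\le\|A^{-1}\|\Delta^2\le\tfrac18.$$
If also $s_i\ge\frac12$, then $|\Pi u_i|^2\ge\frac34$. Summing over these indices,
$$\tfrac34\kappa\sum_i\psi(s_i)\le\operatorname{tr}(\Pi G)\le(1+\kappa)r.\qquad∎$$

## Appendix E Analysis for Theorem 5.1 and Corollary 5.6

*Proof of Theorem 5.1.* The running time follows from Lemma 5.3.

**Privacy without the reset.** This part applies to both modes. We use two facts about the Rényi divergence $D_\alpha$ [25]. Bounds on $D_\alpha$ add under adaptive composition. A bound $D_\alpha\le c$ for all ordered neighboring pairs implies $(c+\ln(1/\delta')/(\alpha-1),\delta')$-differential privacy.

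For real $x,y$ with $\alpha\ge2$ and $\alpha|x|\le\frac12$, a Gaussian integral gives
$$D_\alpha\big(\mathcal N(0,1)\,\|\,\mathcal N(y,e^x)\big)=\frac{\alpha y^2}{2\nu}+\frac{\alpha x-\ln\nu}{2(\alpha-1)},\qquad\nu=1+\alpha(e^x-1).$$
We have $\nu\ge1+\alpha x\ge\frac12$, and $z-\ln(1+z)\le z^2$ for $|z|\le\frac12$. So the divergence is at most $\alpha(y^2+x^2)$.

Take $\alpha=1+2L/\varepsilon\le3L/\varepsilon$. For neighboring datasets and a fixed history, Lemma 5.4 and (1) give
$$\|H\|_F\le\frac{\varepsilon}{100L\sqrt T},\qquad\alpha\|H\|\le\tfrac12.$$
The shift $\mu'-\mu$ has length at most $11Q/\eta$ after whitening by either $A$ or $A'$. Whiten the first of the two Gaussian uploads and diagonalize the covariance of the second. In either order,
$$D_\alpha\le\alpha\Big(\frac{121Q^2}{\eta^2\tau^2}+\|H\|_F^2\Big)\le\frac{3L}\varepsilon\cdot\frac{2\varepsilon^2}{12TL}=\frac\varepsilon{2T}.$$
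Since $\ln(2/\delta)\le L$, the full transcript is $(\varepsilon,\delta/2)$-differentially private.

**The reset.** Each $\langle u_i,G^{-1}Z\rangle$ has variance at most $2$. Gaussian tail bounds show that (3) fails with probability at most $(2n+1)e^{-L}\le\delta/(8T)$. So the resets change each transcript law by at most $\delta/8$ in total variation. The final additive privacy parameter is at most $\delta/2+(1+e)\delta/8<\delta$.

**Absorbing the noise into weights.** Let $Y=G^{-1}Z$, with $Z$ taken after the reset. Expanding $A^{1/2}Z=A^{1/2}GY$ gives
$$\tau A^{1/2}Z=\zeta+\sum_ic_ig_i,\qquad\zeta=\tau\lambda^2A^{-1/2}Y,\qquad c_i=\tau\kappa\frac{\psi(s_i)}{\sqrt{s_i}}\langle u_i,Y\rangle.$$
Set $v_i=w(s_i)+c_i$. By (3) and $\tau\kappa=1/(20\sqrt L)$, we have $|c_i|\le\psi(s_i)/(10\sqrt{s_i})$.

- If $s_i\le1$, then $|c_i|\le s_i^{Q-1/2}/10\le1-w(s_i)\le w(s_i)$.
- If $s_i\ge1$, then $|c_i|\le e/(10\sqrt{s_i})\le w(s_i)\le1-w(s_i)$.

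In both cases $v_i\in[0,1]$.

**Bounding the omitted weight.** If $s_i\le1$, then $1-v_i\le2(1-w(s_i))=s_i^{Q-1/2}$. This is at most $1/n$ when $s_i<\frac12$, and at most $\sqrt2\,\psi(s_i)$ when $\frac12\le s_i\le1$. If $s_i>1$, then $1-v_i\le1\le\psi(s_i)$. The $j$ exceptional records contribute at most $j$ in total. By Lemma 5.5,
$$\sum_i(1-v_i)\le1+j+1.4\sqrt2\,r/\kappa\le k.$$

**Bounding the remaining noise.** By (2), $\zeta$ is $Z$ multiplied by a matrix of norm at most $\tau\lambda\sqrt{1+\kappa}/(1-\kappa)\le\sigma$. The region (3) is symmetric. So after the reset, $\mathbb EZ=0$, $\mathbb EZZ^\top\preceq I$ and $|Z|\le\sqrt d+\sqrt{2L}$. This proves item 2. ∎

*Proof of Corollary 5.6.* Draw the $\xi_i$ independently of $Z$. Given $Z$, draw independent $\chi_i\sim\text{Bernoulli}(v_i)$, independently of the $\xi_i$. Put $B_p^\circ=\frac1p\sum_i\xi_i\chi_ig_i$. Then $\mathbb E[B_p^\circ\mid Z]=\tilde g-\zeta$, and Jensen's inequality gives the comparison.

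The expected number of dropped records is $p\,\mathbb E\sum_i(1-v_i)\le pk$. This also bounds $\Pr[B_p^\circ\ne B_p]$. ∎

## Appendix F Analysis for Theorem 5.7

*Proof.* Privacy was proved in Appendix E. Put $C=\sum_iw_i^2g_ig_i^\top$. Since $w_i^2=\psi(s_i)/s_i$,
$$\bar A:=\lambda^2I+\kappa C=A^{1/2}GA^{1/2}\succeq(1-\kappa)A.\tag{5}$$

**Item 1.** Both means equal $\mu$, and $\operatorname{Cov}(B_p^w)=\frac{1-p}pC$. The claim follows from (5), because $2\tau^2\kappa\le(1-p)/p$ and $\tau^2\lambda^2/(1-\kappa)\le\sigma^2$.

**Item 3.** If $w_i<1$, then $s_i>1$ and $\psi(s_i)>1$. Apply Lemma 5.5.

**Item 4.** Let $A_*=\lambda^2I+\kappa\sum_ig_ig_i^\top$. The hypothesis gives $g_i^\top A_*^{-1}g_i\le\frac12$ for all $i$. Since $\psi(s)=s$ on $[0,1]$, we have $G(A_*)=I$. Apply Lemma 5.4 to $A$ and $A_*$ with the same list. It gives $s_i\le e^{0.01}/2<1$, so every $w_i=1$.

**Item 2.** Put $p'=\max\{p,1/\tau\}$ and $q=\min\{p',1-p'\}$. A batch at rate $p$ can be drawn by thinning a batch at rate $p'$. Hence $B^w_{p'}$ is a conditional expectation of $B_p^w$, and it suffices to compare with $B^w_{p'}$. Checking the cases $p\le1/\tau$, $1/\tau<p\le\frac12$ and $p>\frac12$ gives
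$$\kappa\le\frac q{24J},\qquad\kappa\le\frac q{16p'^2J\tau^2}.\tag{6}$$

*Extracting Gaussian noise from the batch.* Place each index in a set $S$ independently with probability $2q$. Let $\xi_i$ be a fair coin on $S$. Off $S$, let $\xi_i$ be $0$ if $p'\le\frac12$, and $1$ otherwise. These are independent Bernoulli$(p')$ variables, and
$$B^w_{p'}=\mu_S+\frac1{2p'}\sum_{i\in S}\omega_iw_ig_i,$$
where the $\omega_i$ are fair signs, $\mu_S$ depends only on $S$, and $\mathbb E\mu_S=\mu$.

Let $z_i$ be independent standard Gaussians. The variable $z_i\mathbf 1\{|z_i|\le\sqrt{2J}\}/\sqrt{2J}$ is symmetric and lies in $[-1,1]$. It is therefore a conditional expectation of a fair sign. Apply Jensen's inequality and then remove the truncation. Since $\mathbb E|z_i|\mathbf 1\{|z_i|>\sqrt{2J}\}\le e^{-J}$ and $\mathbb E|S|\le2p'n$, the removal costs at most $nRe^{-J}\le\Delta$. Thus
$$\mathbb E\varphi(\mu_S+\Gamma_S)\le\mathbb E\varphi(B^w_{p'})+\Delta.\tag{7}$$
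Here, given $S$, $\Gamma_S$ is a centered Gaussian with covariance $C_S/(8p'^2J)$, where $C_S=\sum_{i\in S}w_i^2g_ig_i^\top$.

*Comparing covariances.* We use the matrix Chernoff bound [26]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $b$, and their sum has mean $cI$. Then the sum dominates $cI/2$ except with probability at most $de^{-c/(8b)}$.

Apply this to $\bar A^{-1/2}(\kappa C_S+2q\lambda^2I)\bar A^{-1/2}$, splitting the deterministic part into small pieces. The mean is $2qI$. By (2) and (5), each summand has norm at most $6\kappa$. By (6), except with probability $de^{-J}=\Delta/(3nR)$, we have $\kappa C_S+2q\lambda^2I\succeq q\bar A$. In that case (5) and (6) give
$$\tau^2A\preceq2\tau^2\bar A\preceq\frac{C_S}{8p'^2J}+4\tau^2\lambda^2I.$$

Increasing a Gaussian covariance cannot decrease the expectation of a convex function. So for such $S$,
$$\mathbb E[\varphi(\mu_S+\tau A^{1/2}Z)\mid S]\le\mathbb E[\varphi(\mu_S+\Gamma_S)\mid S]+6\tau\Delta\sqrt d.$$
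For every other $S$, the Lipschitz property and Jensen's inequality give the same bound with error $\tau\sqrt{\operatorname{tr}A}$. By (5), this error is at most $\tau R\sqrt{10dn}$. These sets therefore contribute at most $\tau\Delta\sqrt d$ on average.

Average over $S$, use Jensen's inequality with $\mathbb E\mu_S=\mu$, and apply (7). The total error is at most $7\tau\Delta\sqrt d+\Delta\le2\sigma\sqrt d$. ∎

## Appendix G Analysis for Theorem 5.8

*Proof.* Since $m\ge\sqrt T/(32\varepsilon)$, it suffices to rule out $k_0/r+\sigma_0/\rho\le m/12$. Assume that this inequality holds.

**The instance.** Form $r$ independent blocks of $m$ records. In each block, draw $\vartheta_1,\dots,\vartheta_T$ independently and uniformly from $[-1,1]$. Given these, record $i$ holds independent signs $x_{it}$ with means $\vartheta_t$. In round $t$, a record of block $l$ has gradient $\rho x_{it}e_l$.

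Divide each upload by $\rho$. Its expected $\ell_1$ error on the first $r$ coordinates is at most $k_0+r\sigma_0/\rho\le rm/12$. So some block has expected error at most $m/12$, averaged over rounds. Fix that block. Let $Y_t$ be its coordinate of upload $t$, divided by $\rho m$ and clipped to $[-1,1]$. Then
$$\sum_t\mathbb E[\vartheta_tY_t]\ge\frac T3-\frac T{12}=\frac T4.$$

**Accuracy forces correlation.** Let $y_t(\vartheta)=\mathbb E[Y_t\mid\vartheta_t=\vartheta]$. Differentiating the Bernoulli likelihood and integrating by parts,
$$\mathbb E\Big[Y_t\sum_i(x_{it}-\vartheta_t)\Big]=\mathbb E[(1-\vartheta_t^2)y_t'(\vartheta_t)]=2\,\mathbb E[\vartheta_tY_t].$$
Put $U_i=\sum_tY_t(x_{it}-\vartheta_t)$. Then $\sum_{i=1}^m\mathbb EU_i\ge T/2$.

**Privacy limits correlation.** Define $U_i'$ in the same way from a run without record $i$. Given the $\vartheta_t$, that run is independent of the signs of record $i$. So $\mathbb EU_i'=0$ and $\mathbb EU_i'^2\le T$.

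Both $|U_i|$ and $|U_i'|$ are at most $2T$. Condition on the records and the $\vartheta_t$, and integrate the privacy inequality over upper and lower tails. This gives
$$\mathbb EU_i\le e^\varepsilon\mathbb E(U_i')_+-e^{-\varepsilon}\mathbb E(U_i')_-+4T\delta\le2\varepsilon\sqrt T+4T\delta.$$
The sum over the $m$ records is at most $T/8+T/4<T/2$, a contradiction. ∎

## Appendix H Analysis for Theorem 5.9

*Proof.* Apply Theorem 5.1 with $T=1$ to $g_i=(x_i,R)\in\mathbb R^{d+1}$, with norm bound $2R$, $r=d+1$ and $j=0$. Its bound on $|\zeta|$ is $O(\Delta\sqrt d\,L^2\ln(6R/\Delta)/\varepsilon)$. Choose $\Delta$ so that this is at most $\rho$ and $\ln(6R/\Delta)=O(\ln(dLR/(\varepsilon\rho)))$. This gives the stated $k$.

**Item 1.** Write $\tilde g=(y,y_0)$ and $\zeta=(\zeta',\zeta_0)$. Output $Ry/y_0$, or $0$ if $y_0\le0$. This is post-processing, so it preserves privacy.

Put $W=\sum_iv_i$ and $\pi_i=v_i/W$. We have $W\ge n-k\ge k\ge3$, so $\pi_i\le1/(n-k)$. Moreover,
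$$\Big|\frac{Ry}{y_0}-\bar x\Big|=\frac{|R\zeta'-\zeta_0\bar x|}{RW+\zeta_0}\le\frac{2R\rho}{R(W-1)}\le\rho.$$

**Item 2.** Put $X_i=x_i-x_*$. Since $v_i\in[0,1]$ and $\sum_i(1-v_i)\le k$, every $t>0$ satisfies
$$N\Big(\sum_iv_iX_i\Big)\le N\Big(\sum_iX_i\Big)+kt+\sup_{N^*(y)\le1}\sum_i\big(|\langle y,X_i\rangle|-t\big)_+.$$
Each summand in the supremum has mean at most $M_a^a/t^{a-1}$.

Let $\omega_i$ be independent fair signs. We use two standard facts [27]. Symmetrization bounds the expected centered supremum by twice its Rademacher average. The contraction principle removes the $1$-Lipschitz map $z\mapsto(|z|-t)_+$ without increasing that average. So the expected supremum is at most
$$\frac{nM_a^a}{t^{a-1}}+2\,\mathbb EN\Big(\sum_i\omega_iX_i\Big)\le\frac{nM_a^a}{t^{a-1}}+4\,\mathbb EN\Big(\sum_iX_i\Big),$$
where the last step uses $\mathbb EX_i=0$.

The case $M_a=0$ is trivial. Otherwise take $t=M_a(n/k)^{1/a}$ and divide by $W\ge n/2$. ∎
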